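# Dividing Censored Data Can Beat Full-Sample Weighted Least Squares under Insufficient Follow-up

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Accelerated failure time model; Divide-and-conquer; Insufficient follow-up; Kaplan–Meier weights; Local minimax risk.

*MSC 2020:* Primary 62N02; secondary 62C20, 62G20

*Abstract:* Divide-and-conquer (DAC) is normally used to save computation. We ask which number of subsets makes Kaplan–Meier weighted least squares most accurate. We assume that censoring is independent and that follow-up ends before all subjects have failed. The estimand is then the least squares coefficient among subjects who fail within follow-up, and we project all estimators onto a fixed ball. Under moment and nondegeneracy conditions, doubling the number of subsets until the squared weights sum to four attains the local minimax mean squared error up to a constant, for every censoring distribution. The full-sample estimator does not. Suppose that the failure density is positive and the joint law is regular at the end of follow-up. Under uniform censoring, the full-sample mean squared error is asymptotically twice that of DAC, which attains the exact minimax constant. If the censoring survival function vanishes like a power greater than one, the full-sample estimator loses a power of the sample size. For uniform censoring and Lipschitz densities, extrapolating between two subset sizes also halves the asymptotic variance.

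## 1. INTRODUCTION

A DAC procedure splits $n$ observations into $K$ subsets and combines the subset results. Its theory usually determines how large $K$ can be before the accuracy of the full-sample estimator is lost (Zhang, Duchi & Wainwright, 2013; Chen & Xie, 2014). Su et al. (2023) developed such a procedure for the accelerated failure time (AFT) model, based on the weighted least squares (WLS) estimator of Stute (1993, 1996). Their Table 5 has an unexplained feature: in all fifteen comparisons, the DAC estimator has a smaller sample standard error than the full-sample estimator, with almost the same bias. Their design has normal log failure times and bounded censoring, so it falls outside their assumption of sufficient follow-up. This leads to our question. Can dividing censored data improve the estimator, and what is the best $K$?

Splitting is known to help in other problems. Banerjee, Durot & Sen (2019) obtained faster pointwise rates in isotonic regression, but showed that the maximal risk over a class of nearby models can become worse. Patil, Du & Kuchibhotla (2022) studied gains for overparameterized predictors.

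The difficulty in our problem is the presence of very large weights. For the Kaplan–Meier estimator, Stute (1994) studied the bias, and Chen & Lo (1997) characterized rates of convergence on the whole line. The closest work concerns inverse probability weighting with poor overlap (Khan & Tamer, 2010). Ma & Wang (2020) derived limit laws, a data-driven trimming threshold and a bias correction, assuming regularly varying propensities. Mou et al. (2023) obtained local minimax risks up to constant factors for regression functions in a kernel class. We know of no result showing that splitting improves Kaplan–Meier weighted estimation, or giving the exact local minimax constant in this irregular setting.

We show that $K$ acts as a regularization parameter. Under the conditions of Section 3, we prove the following.

(i) A simple rule for choosing $K$ is locally minimax up to a constant at every sample size, with no assumption on how the censoring distribution approaches its endpoint.

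(ii) The full-sample risk is larger by a power of $n$ when the censoring survival function vanishes like a power greater than one.

(iii) Under uniform censoring, the rule attains the exact minimax constant, and the full-sample risk is twice as large.

(iv) Under uniform censoring and Hölder smoothness of known order $s\le1$, extrapolated DAC divides the full-sample asymptotic variance by $1+s$, and this is optimal.

In contrast with the isotonic case, the DAC risk bounds hold uniformly over neighbourhoods.

Section 2 defines the estimators, and Section 3 states their properties. Section 4 returns to the design of Su et al. (2023), and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. METHODS

### 2.1. The AFT model under insufficient follow-up

Let $T$ and $C$ be the log failure and censoring times, and let $X=(1,X_1,\ldots,X_p)^\top$ with $p$ fixed. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Write
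$$S(t)=P(T>t),\qquad g(t)=P(C\ge t),\qquad \tau=\sup\{t:g(t)>0\},$$
and $S(t\mid x)=P(T>t\mid X=x)$. Follow-up is insufficient when $S(\tau)>0$.

Let $F$ be the law of $(X,T)$ restricted to $\{T<\tau\}$, without renormalization. Put
$$f(x,t)=(xx^\top,xt),\qquad \theta=(\Sigma,\nu)=\int f\,dF .$$
The WLS estimator converges to
$$\beta^*=\Sigma^{-1}\nu,$$
which is our estimand. In the AFT model $T=X^\top\beta_0+\epsilon$, the condition $E(\epsilon\mid X)=0$ does not in general identify $\beta_0$ when $S(\tau)>0$. For normal designs, however, the slopes of $\beta^*$ are proportional to those of $\beta_0$ (Section 4).

### 2.2. The DAC estimators

Divide the observations, without looking at them, into $K$ subsets of size $m=\lfloor n/K\rfloor$, and discard the remainder. Let $w_{ki}$ be the jump of the Kaplan–Meier estimator of subset $k$ at its $i$th observation, and set
$$\widehat\theta_{(k)}=\sum_i w_{ki}f(X_{ki},Y_{ki}),\qquad \widehat\theta_K=K^{-1}\sum_k\widehat\theta_{(k)} .$$
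A subset may have very few failures, so some convention is needed to keep risks finite. Let $\Phi(\Sigma,\nu)$ be the projection of $\Sigma^+\nu$ onto the ball of fixed radius $b$, where $\Sigma^+$ is the Moore–Penrose inverse. Define
$$\bar\beta_K=K^{-1}\sum_k\Phi(\widehat\theta_{(k)}),\qquad \widehat\beta_K=\Phi(\widehat\theta_K),\qquad \widehat\beta^{\rm ex}_K=\Phi(2\widehat\theta_K-\widehat\theta_{2K}).$$
Apart from the projection, $\bar\beta_K$ is the unpenalized DAC estimator of Su et al. (2023), and $\widehat\beta_K$ is the variant that they credit to a referee. The full-sample estimator is $\widehat\beta_1=\bar\beta_1$. The third estimator uses the extrapolation idea of Quenouille (1956).

### 2.3. Selection of the number of subsets

A late failure can carry a weight of order one in the full sample, however large $n$ is. In $\widehat\theta_K$ no observation has weight above $1/K$. Increasing $K$ thus removes variance and adds bias. The following rule balances the two.

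**Algorithm 1.**

*Step 1.* For $K=1,2,4,\ldots$ with $K\le n$, compute $Q_K=\sum_k\sum_iw_{ki}^2$.

*Step 2.* Let $\widehat K$ be the first $K$ with $Q_K\ge4$, or the last $K$ if there is none.

*Step 3.* Return $\widehat\beta_{\widehat K}$.

## 3. THEORETICAL PROPERTIES

Let $\phi(x,t)=\Sigma^{-1}x(t-x^\top\beta^*)$. We always assume the first three conditions below, for some constant $A\ge1$. Conditions involving $\{t<T<\tau\}$ are required for all $t\ge-\infty$ for which this event has positive probability.

(B1) $C$ is independent of $(X,T)$, $T$ is continuous, and $S(\tau)\ge1/A$.

(B2) $E\{(|X|+|T|)^8\mid t<T<\tau\}\le A$.

(B3) The eigenvalues of $\Sigma$ are at least $1/A$, and $|\beta^*|+1/A\le b\le A$.

(B4) $E[\,|T-X^\top\beta^*|\,I\{S(\tau\mid X)\ge1/A\}\mid t<T<\tau]\ge1/A$.

(B5) As $t\uparrow\tau$, the law of $X$ given $T=t$ has bounded eighth moments and converges in total variation to a law $\pi$. Moreover $S(\tau\mid x)>0$ for $\pi$-almost every $x$, and $V=\int\phi(x,\tau)\phi(x,\tau)^\top\pi(dx)\ne0$.

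(B6) The function $g$ is continuous, and $\int_{t'>t}f\,dF=c_0g(t)+O\{g(t)^{1+s}\}$ for some $s\in(0,1]$ and some constant $c_0$. The entry $\lambda$ of $c_0$ corresponding to the constant entry of $f$ is positive.

Conditions (B1)–(B4) involve the censoring distribution only through $\tau$. Its effect on the risk is described by
$$L(u)=\int\min(u,1/g)\,dF,\qquad \psi(u)=L(u)/u .$$
The function $L$ is nondecreasing, and $\psi$ decreases to zero. Define $r_n$ by
$$r_n=\psi(nr_n),\qquad\text{equivalently}\qquad r_n^2=L(nr_n)/n .$$

Write $\mathcal R(\widetilde\beta)=E|\widetilde\beta-\beta^*|^2$. For $0\le s\le1$, let $\mathcal N(\varepsilon,s)$ consist of the laws of $(X,T)$, with $T$ continuous, whose restriction to $\{T<\tau\}$ is $(1+h)F$ with $|h|\le\varepsilon g^s$. The censoring distribution is held fixed. We take $\varepsilon\le\varepsilon_0(A,p)\le1/(2A)$ so small that all these laws satisfy (B1)–(B3) with $2A$ in place of $A$. The local minimax risk is
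$$\mathcal M_n(\varepsilon,s)=\inf_{\widetilde\beta}\sup_{\mathcal N(\varepsilon,s)}\mathcal R(\widetilde\beta).$$
Here each law has its own $\beta^*$. Competing estimators may use $g$ and the covariates of censored subjects.

**Theorem 1.** *Suppose that (B1)–(B3) hold. There are positive constants $c_1,c_2$, depending only on $A$ and $p$, such that for all $n$:*

*(i) for $1\le K\le n$, both $\mathcal R(\widehat\beta_K)$ and $\mathcal R(\bar\beta_K)$ are at most $c_1\{\psi(n/K)^2+\psi(n/K)/K\}$;*

*(ii) $\sup_{\mathcal N(\varepsilon,0)}\mathcal R(\widehat\beta_{\widehat K})\le c_1r_n^2$;*

*(iii) if (B4) also holds, then $\mathcal M_n(\varepsilon,0)\ge c_2\varepsilon^2r_n^2$.*

The bound in (i) is of order $r_n^2$ when $K\asymp1/r_n$. Thus the reciprocal of the best attainable error is an optimal number of subsets. If $L$ is bounded, then $r_n^2\asymp1/n$, and $K=1$ also attains this rate. The next two theorems treat unbounded $L$.

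**Theorem 2.** *Suppose that (B1)–(B3) and (B5) hold, and that $L$ is regularly varying with index $\rho\in(0,1)$. Then $\mathcal R(\widehat\beta_1)\asymp L(n)/n$, and*
$$\mathcal R(\widehat\beta_1)/\mathcal R(\widehat\beta_{\widehat K})\ge n^{\rho(1-\rho)/(2-\rho)+o(1)} .$$

For example, let $T$ have a positive continuous density at $\tau$, and let $g(t)\sim c(\tau-t)^\gamma$ with $\gamma>1$. Then $\rho=1-1/\gamma$. The full-sample risk is of order $n^{-1/\gamma}$, whereas $r_n^2\asymp n^{-2/(1+\gamma)}$. Recruitment that rises linearly from zero gives $\gamma=2$, and the two rates are $n^{-1/2}$ and $n^{-2/3}$.

**Theorem 3.** *Suppose that (B1)–(B3) and (B5) hold, and that $L$ is unbounded and slowly varying.*

*(i) If $Kr_n=O(1)$, then $\mathcal R(\widehat\beta_K)\sim{\rm tr}(V)L(n/K)/n$. The same holds for $\bar\beta_K$ if $Kr_n\to0$.*

*(ii) We have $(\widehat\beta_{\widehat K}-\beta^*)/r_n\xrightarrow{d}N(0,V)$ and $\mathcal R(\widehat\beta_{\widehat K})\sim{\rm tr}(V)r_n^2$.*

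*(iii) For every $\varepsilon\in(0,\varepsilon_0]$,*
$${\rm tr}(V)\le\liminf_n\frac{\mathcal M_n(\varepsilon,0)}{r_n^2}\le\limsup_n\sup_{\mathcal N(\varepsilon,0)}\frac{\mathcal R(\widehat\beta_{\widehat K})}{r_n^2}\le{\rm tr}(V)+O(\varepsilon).$$

Uniform censoring gives $L(u)\sim\lambda\log u$. By (i), using $K=n^\alpha$ subsets with $\alpha<1/2$ multiplies the risk by $1-\alpha+o(1)$. By (ii) and (iii), the factor $1/2$ is attained and is optimal. This gain comes from removing rare large errors. Extrapolation improves the limit law as well.

**Theorem 4.** *Suppose that (B1)–(B3), (B5) and (B6) hold. Put $v_n=\lambda\log n/n$ and $K=\lceil n^{1-1/(2+2s)}/\log n\rceil$. The three estimators have the following limits.*

| Estimator | Limit of $\mathcal R/v_n$ | Limit law of $v_n^{-1/2}(\widetilde\beta-\beta^*)$ |
|---|---|---|
| $\widehat\beta_1$ | ${\rm tr}(V)$ | $N(0,V/2)$ |
| $\widehat\beta_{\widehat K}$ | ${\rm tr}(V)/2$ | $N(0,V/2)$ |
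| $\widehat\beta^{\rm ex}_K$ | ${\rm tr}(V)/(2+2s)$ | $N\{0,V/(2+2s)\}$ |

*Moreover, for every $\varepsilon\in(0,\varepsilon_0]$,*
$$\frac{{\rm tr}(V)}{2+2s}\le\liminf_n\frac{\mathcal M_n(\varepsilon,s)}{v_n}\le\limsup_n\sup_{\mathcal N(\varepsilon,s)}\frac{\mathcal R(\widehat\beta^{\rm ex}_K)}{v_n}\le\frac{{\rm tr}(V)}{2+2s}+O(\varepsilon).$$

## 4. THE SIMULATION DESIGN REVISITED

In the design of Su et al. (2023), the covariates and errors are independent and normal, and censoring is uniform on a bounded interval. Whether it is $C$ or $e^C$ that is uniform, $g(t)=c(\tau-t)+O\{(\tau-t)^2\}$ near $\tau$. The law of $X$ given $T=t$ is normal with mean linear in $t$. Hence (B1)–(B6) hold with $s=1$, for $b>|\beta^*|$ and $A$ large enough.

Goldberger (1981) showed that, under joint normality, selection on $T$ multiplies all slopes by a common positive factor. So $\beta^*$ has the same zero slopes and the same slope ratios as $\beta_0$. This agrees with their Table 5, where at 70% censoring all five coefficients have a bias of about $-10\%$.

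For $n=10^5$ and $K=10$, the leading term in Theorem 3(i) gives the risk ratio $\log10^4/\log10^5=0.8$. The fifteen squared ratios of standard errors in that table also average about $0.8$. We do not regard this as numerical confirmation. The approximation is logarithmic, the tabulated estimators are penalized, and 500 replications seldom contain the rare weights involved.

By Theorem 4, extrapolation with about $n^{3/4}/\log n$ subsets asymptotically has one half of the full-sample limiting variance in this design, and one quarter of its mean squared error.

## 5. CONCLUDING REMARKS

Under insufficient follow-up, the full-sample WLS estimator need not be the right benchmark for DAC. Splitting can reduce the risk to the local minimax level, and the Kaplan–Meier weights themselves indicate how far to split.

Our results concern unpenalized estimation of $\beta^*$ in fixed dimension. The lower bounds are over nonparametric neighbourhoods. They do not apply when one exploits independence of the errors and covariates, as rank estimators do (Jin et al., 2003). The extrapolated estimator requires a value of $s$. We have not analysed the risk of the subsequent adaptive LASSO step.

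## APPENDIX

We begin with notation and five lemmas. In finite-sample bounds, $\lesssim$ hides constants depending only on $A$ and $p$. We write $\|\cdot\|_j$ for the $L^j$ norm. Put
$$u_n=nr_n,\qquad \bar F(t)=P(t<T<\tau),\qquad \chi(u)=\int\min\{1,(ug)^{-3/2}\}\,dF .$$
Jensen's inequality gives $\psi^{3/2}\le\chi\le\psi$. The mass of $F$ is at least $1/A$ by (B3), so $\psi(u)\ge1/(Au)$ for $u\ge1$, and $u_n\to\infty$. Also $\psi(u/a)\le a\psi(u)$ for $a\ge1$. Comparing integrands on $\{g<1/u\}$ gives
$$uF(g<1/u)\le2\{L(u)-L(u/2)\}.\tag{1}$$

Let $\mu(t)=S(t)^{-1}\int_{t'>t}f\,dF$ and $\tilde f=f-\mu(t)$. By (B1) and (B2), $|\mu|\lesssim\bar F$. Integrating (B2) over level sets shows that, for every nonnegative nondecreasing function $k(t)$,
$$\int|\tilde f|^jk\,dF\lesssim\int k\,dF\qquad(j\le4).\tag{2}$$
The map $\Phi$ is bounded, and it is smooth near $\theta$. Its derivative $\dot\Phi$ at $\theta$ satisfies $\dot\Phi f=\phi$, and
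$$|\Phi(\theta+\Delta)-\beta^*-\dot\Phi\Delta|\lesssim\min(|\Delta|,|\Delta|^2).\tag{3}$$

We use the martingale method of Gill (1983) and Akritas (2000). Let $N_i$ be the unit mass at $(X_i,Y_i)$ if $\delta_i=1$, and zero otherwise. In the filtration that reveals $(Y_i,\delta_i,\delta_iX_i)$ at time $Y_i$,
$$dM_i=dN_i-I(Y_i\ge t)\,dF/S(t)$$
is a martingale measure. Define
$$\eta_i(u)=\int\tilde f\min(u,1/g)\,dM_i,\qquad \bar\eta(u)=n^{-1}\sum_{i=1}^n\eta_i(u).$$
The $\eta_i(u)$ are independent and centred, with covariance $\int\tilde f\tilde f^\top\min(u,1/g)^2g\,dF$. In particular, $E|\eta_i(u)|^2\lesssim L(u)$.

For each coordinate $M$ of such a martingale integral,
$$EM^4\lesssim E\langle M\rangle^2+E\sum|\text{jumps of }M|^4.\tag{4}$$
This follows from the Burkholder–Davis–Gundy inequality, because $[M]-\langle M\rangle$ has the last term as its second moment.

**Lemma A.1.** *For one subset of size $m$, let $\Delta=\widehat\theta_{(1)}-\theta$. Then $E|\Delta|^2\lesssim\psi(m)$, and*
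$$|E\Delta|+E|\Delta|^4+E\Big|\Delta-m^{-1}\sum_{i\le m}\eta_i(m)\Big|^2\lesssim\chi(m).$$
*There is $a_0=a_0(A)\ge1$ such that*
$$\tfrac14\int_{mg\ge a_0}(mg)^{-1}dF\le E\sum_iw_{1i}^2\lesssim\psi(m).$$

*Proof.* Let $R(t)$ be the number at risk, $J=I(R>0)$ and $\zeta=\max_iY_i$. Let $\widehat S$ be the Kaplan–Meier estimator. A failure at $t$ has weight $w(t)=J\widehat S(t-)/R$. Since $R$ is binomial with parameters $m$ and $Sg$,
$$E(JR^{-j})\lesssim\min\{1,(mg)^{-j}\}\qquad(j=1,2,3).$$
Applying the product rule to $\widehat S\mu$ up to time $\zeta$ gives
$$\Delta=M-B,\qquad M=\sum_i\int\tilde fw\,dM_i,\qquad B=\widehat S(\zeta)\mu(\zeta).\tag{5}$$

We have $|B|\lesssim\int I(\zeta<t)\,dF$. Minkowski's inequality therefore gives
$$\|B\|_4\lesssim\int e^{-mg/(4A)}dF\lesssim\chi(m).$$
The trace of $\langle M\rangle$ is $\int|\tilde f|^2Rw^2\,dF/S$, and by (2) its $L^2$ norm is $\lesssim\psi(m)$. The expected sum of fourth powers of the jumps is at most $\int|\tilde f|^4E(JR^{-3})\,dF/S\lesssim\chi(m)$. By (4), $E|M|^4\lesssim\psi(m)^2+\chi(m)\lesssim\chi(m)$. This proves the bounds on $E\Delta$, $E|\Delta|^2$ and $E|\Delta|^4$.

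We next show that
$$e(t):=E\big[R\,\{w-\min(1,(mg)^{-1})\}^2\big]\lesssim\min\{1,(mg)^{-3/2}\}.\tag{6}$$
If $mg<1$, then $e\le2+2ER\le4$. If $mg\ge1$, then
$$e\le2E[JR^{-1}\{\widehat S(t-)-S\}^2]+2E[JR^{-1}\{S-R/(mg)\}^2].$$
The process $Z(t)=\widehat S(t\wedge\zeta)/S(t\wedge\zeta)$ is a martingale bounded by $A$, with $dZ=-Z(t-)JR^{-1}\sum_idM_i$. Since $g$ is nonincreasing, $E\{Z(t-)-1\}^2\lesssim1/\{mg(t)\}$. As $|\widehat S-S|\le1$, the first expectation is at most
$$\|J/R\|_2\,\|J\{\widehat S(t-)-S\}\|_2\lesssim(mg)^{-3/2}.$$
The second is at most $\|J/R\|_2\|R-ER\|_4^2/(mg)^2\lesssim(mg)^{-2}$. This proves (6). Hence
$$E\Big|M-m^{-1}\sum_i\eta_i(m)\Big|^2=\int|\tilde f|^2e\,dF/S\lesssim\chi(m).$$

Finally, $E\sum_iw_{1i}^2=\int E(Rw^2)\,dF/S$, which gives the upper bound. By (6) and the triangle inequality, for a large enough $a_0$,
$$E(Rw^2)\ge S/(4mg)\qquad\text{whenever }mg\ge a_0.\tag{7}$$
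This gives the lower bound. ■

**Lemma A.2.** *Let $\Delta_K=\widehat\theta_K-\theta$, and evaluate $\psi$ and $\chi$ at $m=\lfloor n/K\rfloor$. Then $|E\Delta_K|\lesssim\chi$, and*
$$E|\Delta_K-E\Delta_K|^4\lesssim\chi/K^3+\psi^2/K^2,\qquad E|\Delta_K-E\Delta_K-\bar\eta(m)|^2\lesssim\chi/K,$$
$$E|\widehat\beta_K-\beta^*-\dot\Phi\bar\eta(m)|^2\lesssim\chi/K+\chi^2,\qquad E|\bar\beta_K-\beta^*-\dot\Phi\bar\eta(m)|^2\lesssim\chi/K+\psi^2 .$$

*Proof.* The first three bounds follow from Lemma A.1 and the independence of the subsets. Including the discarded observations in $\bar\eta(m)$ adds a mean squared error $\lesssim L(m)/(nm)\lesssim\chi/K$. For $\widehat\beta_K$, use (3) and $E|\Delta_K|^4\lesssim\chi/K+\chi^2$. For $\bar\beta_K$, apply (3) in each subset. The resulting remainders are independent, with means $\lesssim\psi$ and second moments $\lesssim\chi$. ■

**Lemma A.3.** *Under the assumptions of Theorem 3, as $u\to\infty$:*

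*(a) $F(g<a/u)=o\{\psi(u)\}$ for each fixed $a$, and $\chi(u)=o\{\psi(u)\}$;*

*(b) $E|\eta_1(u)-\eta_1(u')|^2=o\{L(u)\}$ if $u'\asymp u$;*

*(c) ${\rm Var}\{\dot\Phi\eta_1(u)\}=L(u)\{V+o(1)\}$;*

*(d) if $u=O(u_n)$, then $\{n/L(u)\}^{1/2}\dot\Phi\bar\eta(u)$ has bounded fourth moments and converges in law to $N(0,V)$.*

*Parts (a), (b) and the moment bound in (d) hold uniformly on $\mathcal N(\varepsilon,0)$. So does (c), with $V+O(\varepsilon)$ in place of $V$.*

*Proof.* Part (a) follows from (1) and the inequality $\chi(u)\le F(g<a/u)+a^{-1/2}\psi(u)$. For $u\le u'$, the expectation in (b) is $\lesssim u'F(g<1/u)$, so (a) applies.

For (c), the measure $\min(u,1/g)^2g\,dF$ has mass between $L(u)-uF(g<1/u)$ and $L(u)$. Its restriction to $\{t\le t_0\}$ is at most $F/g(t_0)$ for each $t_0<\tau$. Since $L$ is unbounded and $\mu(t)\to0$, the claim follows from (B5).

For (d), Equation (4) and Minkowski's inequality give $E|\eta_1(u)|^4\lesssim u^3\chi(u)$. The Lyapunov ratio is therefore
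$$\frac{E|\eta_1(u)|^4}{nL(u)^2}\lesssim\frac{\chi(u)}{\psi(u)}\cdot\frac{u}{n\psi(u)}\to0 .$$

On $\mathcal N(\varepsilon,0)$, the measure $F$ changes by a factor in $[1-\varepsilon,1+\varepsilon]$, and $\phi$ changes by $O\{\varepsilon(|x|+|t|)^2\}$. The bound $|\mu|\lesssim\bar F$ is uniform. These facts and (2) give the last assertion. ■

**Lemma A.4.** *Let $h(x,t)$ vanish unless $t_0<t<\tau$, $S(\tau\mid x)>0$ and*
$$P(t_0<T<\tau\mid X=x)\le\omega S(\tau\mid x).$$
*Suppose that $\max(1,\omega)\sup|h|\le1/2$. There is a law whose restriction to $\{T<\tau\}$ is $(1+h)F$ and whose likelihood ratio for one observation $(Y,\delta,X)$ is $1+\ell_h$. Here $\ell_h$ is linear in $h$, and*
$$|\ell_h|\le\max(1,\omega)\sup|h|,\qquad E\ell_h^2\le(1+\omega)\int h^2g\,dF .$$

*Proof.* On $\{T>\tau\}$, multiply the law by $1-E(h\mid X)/S(\tau\mid X)$, with $0/0=0$. This preserves the law of $X$. For a failure, $\ell_h=h$. For an observation censored at $y$,
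$$\ell_h=-E\{hI(T\le y)\mid X\}/S(y\mid X).$$
By the Cauchy–Schwarz inequality, $\ell_h^2S(y\mid X)\le\omega E\{h^2I(T\le y)\mid X\}$. Integrate over $X$ and the censoring distribution. ■

**Lemma A.5.** *Under the assumptions of Theorem 3, let $s\in[0,1]$, and let $u=u(n)\to\infty$ satisfy $u^{2+2s}=o\{nL(u)\}$. Then*
$$\mathcal M_n(\varepsilon,s)\ge\{{\rm tr}(V)+o(1)\}L(u)/n .$$

*Proof.* Fix $D>1$ and $t_0<\tau$. Let $\mathcal X$ be the set of $x$ with $|x|\le D$, $S(\tau\mid x)>0$ and $P(t_0<T<\tau\mid X=x)\le S(\tau\mid x)/D$. Put $v=\int_{\mathcal X}|\phi(x,\tau)|^2\pi(dx)$. By (B5), $v$ is arbitrarily close to ${\rm tr}(V)$ when $D$ is large and then $t_0$ is close to $\tau$. Define
$$\xi=g^{-1}\phi\,I(x\in\mathcal X,\ t_0<t<\tau,\ g\ge1/u).$$
As in Lemma A.3(c),
$$\int\phi^\top\xi\,dF=\int|\xi|^2g\,dF\sim vL(u).$$

Choose $a_n$ with $\{nL(u)\}^{-1/2}\ll a_n\ll u^{-1-s}$. Apply Lemma A.4 with $\omega=1/D$ to $h=\vartheta^\top\xi$, for $\vartheta\in[-a_n,a_n]^{p+1}$. Since $|h|=O(a_nu^{1+s})g^s$, these laws eventually belong to $\mathcal N(\varepsilon,s)$, and $\sup|h|\to0$.

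The likelihood is affine in $\vartheta$ and uniformly close to one. So the Fisher information of one observation satisfies, uniformly in $\vartheta$,
$${\rm tr}\,\mathcal I(\vartheta)\le\{1+1/D+o(1)\}vL(u).$$
The estimand $\beta(\vartheta)$ has derivative $\int\phi_\vartheta\xi^\top dF$, where $\phi_\vartheta$ is $\phi$ computed under the perturbed law. On the support of $\xi$, $\phi_\vartheta\to\phi$ uniformly, and $\int|\xi|\,dF=O\{L(u)\}$. Hence the derivative has trace $\{v+o(1)\}L(u)$.

Give $\vartheta$ a product cosine-squared prior on the cube. Its Fisher information has trace $I_0=O(a_n^{-2})=o\{nL(u)\}$. The multivariate van Trees inequality (Gill & Levit, 1995) states that the Bayes risk is at least
$$\frac{\{E\,{\rm tr}(\partial\beta/\partial\vartheta)\}^2}{nE\,{\rm tr}\,\mathcal I(\vartheta)+I_0},$$
with expectations under the prior. This is at least $\{v/(1+1/D)+o(1)\}L(u)/n$. Let $t_0\uparrow\tau$ and then $D\to\infty$. ■

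*Proof of Theorem 1.* Part (i) follows from Lemma A.2, since $E|\bar\eta(m)|^2\lesssim\psi(m)/K$ and $\psi(m)\le2\psi(n/K)$.

For (ii), write $r=r_n$. We prove the stronger bound
$$E|\Delta_{\widehat K}|^{9/4}\lesssim r^{9/4}.\tag{8}$$
This suffices by (3), because the constants are uniform on $\mathcal N(\varepsilon,0)$ and $r$ changes there by at most a factor of two. We may assume $n>A$. Otherwise $r\gtrsim1$ and the claim follows from Lemma A.1. Then $1/r<n$. Let $K_0$ be the largest power of two not exceeding $1/r$. All $K$ below are powers of two.

The statistic $Q_K$ is a sum of independent variables in $[0,1]$. With $q_K=EQ_K$, Chernoff's bounds give
$$P(Q_K\ge4)\le(eq_K/4)^4,\qquad P(Q_K<4)\le e^{4-q_K/2}.$$

First let $K<K_0$. Then $\psi(n/K)\le r$. Lemmas A.1 and A.2 give $q_K\lesssim Kr$, and hence
$$P(\widehat K=K)\lesssim(Kr)^4,\qquad \|\Delta_K\|_4\lesssim r(Kr)^{-3/4}.\tag{9}$$
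By Hölder's inequality,
$$E\{|\Delta_K|^{9/4}I(\widehat K=K)\}\lesssim r^{9/4}(Kr)^{-27/16+28/16}.$$
The sum over $K<K_0$ is $\lesssim r^{9/4}$.

Now let $K\ge K_0$. Put $\bar q_K=\max_{K'<K}q_{K'}$, with $\bar q_1=0$. We claim that
$$P(\widehat K\ge K)\le e^{4-\bar q_K/2},\qquad \psi(n/K)\lesssim r(1+\bar q_K).\tag{10}$$
The first inequality holds for every $K$ by the stopping rule. For the second, note that
$$\psi(u/2)-\psi(u)\le\int_{ug\ge1}(ug)^{-1}dF .$$
At $u=n/(2a_0K')$, Lemma A.1 bounds the right side by $8a_0q_{K'}/K'$. Summing over $K_0\le K'<K$ gives
$$\psi(n/K)\le\psi\{n/(2a_0K)\}\le\psi\{n/(2a_0K_0)\}+16a_0\bar q_K/K_0\lesssim r(1+\bar q_K).$$

By (10) and Lemma A.2,
$$|E\Delta_K|\lesssim r(1+\bar q_K),\qquad \|\Delta_K-E\Delta_K\|_4\lesssim r(1+\bar q_K)^{1/2}(Kr)^{-1/2}.$$
The sequence $\bar q_K$ is deterministic and nondecreasing, so $P(\bar q_{\widehat K}>y)\le e^{4-y/2}$. The biases therefore contribute $\lesssim r^{9/4}$ to (8). By Hölder's inequality, the centred terms contribute at most a constant times
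$$r^{9/4}\sum_{K\ge K_0}(Kr)^{-9/8}(1+\bar q_K)^{9/8}e^{-7\bar q_K/32}\lesssim r^{9/4}.$$
This proves (8).

For (iii), apply Lemma A.4 with $t_0=-\infty$, $\omega=A$ and, for $t<\tau$,
$$h=\varepsilon\,{\rm sgn}(t-x^\top\beta^*)\,I\{S(\tau\mid x)\ge1/A\}\min\{1,(u_ng)^{-1}\}.$$
Then $\int h^2g\,dF\le\varepsilon^2\psi(u_n)/u_n=\varepsilon^2/n$. The chi-squared divergence between the two $n$-sample laws is thus at most $e-1$, and their total variation distance is below $2/3$.

Let $\Sigma'$ and $\beta'$ belong to the perturbed law. The intercept coordinate of $\Sigma'(\beta'-\beta^*)$ is $\int(t-x^\top\beta^*)h\,dF$. Integrating (B4) over level sets shows that it is at least $\varepsilon\psi(u_n)/A=\varepsilon r/A$. Hence $|\beta'-\beta^*|\gtrsim\varepsilon r$, and Le Cam's two-point bound completes the proof. ■

*Proof of Theorem 2.* The upper bound is Theorem 1(i) with $K=1$. For the lower bound, put $u=n/a_0$. By (1) and regular variation,
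$$\int_{ng\ge a_0}(ng)^{-1}dF=\frac{L(u)-uF(g<1/u)}{n}\ge\frac{2L(u/2)-L(u)}{n}\asymp\psi(n).$$
Combine this with (5), (7), (B5) and $E|B|^2\lesssim\psi(n)^2$. Since $n\psi(n)\to\infty$, we obtain $E|\dot\Phi\Delta_1|^2\ge c\psi(n)$ for some $c>0$ and all large $n$.

Write $\widehat\theta_1=(\widehat\Sigma,\widehat\nu)$ and $\check\beta=\widehat\Sigma^+\widehat\nu$. The normal equations give $\dot\Phi\Delta_1=\Sigma^{-1}\widehat\Sigma(\check\beta-\beta^*)$. By (B3), $|\widehat\beta_1-\beta^*|\ge\min(1/A,|\check\beta-\beta^*|)$. So on $\{|\Delta_1|\le D\}$,
$$|\dot\Phi\Delta_1|\le c_D|\widehat\beta_1-\beta^*|$$
for a constant $c_D$. On the complement, Lemma A.1 gives
$$E\{|\dot\Phi\Delta_1|^2I(|\Delta_1|>D)\}\lesssim\psi(n)/D^2 .$$
A large fixed $D$ yields $\mathcal R(\widehat\beta_1)\gtrsim\psi(n)$.

Finally, $r_n=n^{-(1-\rho)/(2-\rho)+o(1)}$ and $\psi(n)/r_n^2=L(n)/L(nr_n)$. Theorem 1(ii) now gives the ratio. ■

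*Proof of Theorem 3.* If $Kr_n=O(1)$, then $m\to\infty$ and $K\psi(m)=O(1)$. If $Kr_n\to0$, then $K\psi(m)\to0$. By Lemma A.3(a), the respective remainders in Lemma A.2 are $o\{\psi(m)/K\}$. Lemma A.3(c) then gives (i).

We next show that $\log(\widehat Kr_n)$ is tight. By (9), $P(\widehat Kr_n<1/D)\lesssim D^{-4}$ for $D\ge2$. If $D\le Kr_n<2D$, slow variation gives $\psi(n/K)\ge Dr_n/2$ for large $n$. Then (10) gives $P(\widehat K\ge K)\lesssim e^{-cD}$.

Only boundedly many powers of two satisfy $1/D\le Kr_n\le2D$. For each of them, Lemmas A.2 and A.3(a), (b) give
$$\|\widehat\beta_K-\beta^*-\dot\Phi\bar\eta(u_n)\|_2=o(r_n).$$
It follows that $\widehat\beta_{\widehat K}-\beta^*-\dot\Phi\bar\eta(u_n)=o_P(r_n)$. By (8) and Lemma A.3(d), this remainder is also $o(r_n)$ in $L^2$. Part (ii) follows from Lemma A.3(c), (d).

The same argument applies along any sequence of laws in $\mathcal N(\varepsilon,0)$, since $\psi$, $\chi$ and $r_n$ change only by bounded factors. This gives the upper bound in (iii). For the lower bound, apply Lemma A.5 with $s=0$ and $u=u_n/d_n$, where $d_n\to\infty$ so slowly that $L(u)\sim L(u_n)$. ■

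*Proof of Theorem 4.* By (B6), $F(g<y)=\lambda y+O(y^{1+s})$. Hence
$$L(u)=\lambda\log u+O(1),\qquad \chi(u)=O(1/u),\qquad r_n^2\sim v_n/2 .$$
Theorem 3 gives the risk of $\widehat\beta_1$ and both limits for $\widehat\beta_{\widehat K}$.

By Lemma A.2, $\widehat\beta_1-\beta^*=\dot\Phi\bar\eta(n)+O_P(n^{-1/2})$. Bounding the jump and the compensator separately gives
$$E|\bar\eta(n)-\bar\eta(u_n)|\le2\int_{g<1/u_n}|\tilde f|\,dF=o(r_n).$$
Lemma A.3(d) now gives the limit law of $\widehat\beta_1$.

We next expand the bias for one subset of size $m$, in the notation of Lemma A.1. Let $U=Sg$. Then $U(\zeta)$ is distributed as the minimum of $m$ uniform variables. Since $S=S(\tau)+O(g)$, Equation (5) and (B6) give
$$E\Delta=-\frac{c_0}{S(\tau)}E\{Z(\zeta)U(\zeta)\}+O(m^{-1-s}).$$
The conditional expectation of $U(\zeta)$ given the history at $t$ is the bounded martingale
$$W(t)=U(t\wedge\zeta)/\{R(t+)+1\}.$$
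The process $Z$ jumps only at failures. At a failure, $Z$ jumps by $-Z(t-)/R$ and $W$ jumps by $U/\{R(R+1)\}$. The covariation formula therefore yields
$$\Big|E\{Z(\zeta)U(\zeta)\}-\frac1{m+1}\Big|\lesssim\int g\,E(JR^{-2})\,dF\lesssim\frac{\psi(m)}m .$$
Consequently,
$$E\Delta=-\frac{c_0}{S(\tau)(m+1)}+O(m^{-1-s}\log m).$$

Put $\Delta^{\rm ex}=2\Delta_K-\Delta_{2K}$. The subset sizes are $m\sim n^{1/(2+2s)}\log n$ and $\lfloor m/2\rfloor$. The leading biases cancel up to $O(m^{-2})$, so $E\Delta^{\rm ex}=o(n^{-1/2})$. Lemmas A.2 and A.3(b) give
$$\|\Delta^{\rm ex}-\bar\eta(m)\|_2^2=o(v_n),\qquad E|\Delta^{\rm ex}|^4=o(1/n).$$
By (3),
$$\|\widehat\beta_K^{\rm ex}-\beta^*-\dot\Phi\bar\eta(m)\|_2^2=o(v_n).$$
Since $L(m)/n\sim v_n/(2+2s)$ and $m=O(u_n)$, Lemma A.3(c), (d) give the last row of the table.

Every law in $\mathcal N(\varepsilon,s)$ satisfies (B6) with the same $c_0$ and a uniform remainder, because $\int_{t'>t}|fh|\,dF\lesssim g(t)^s\bar F(t)$. The preceding bounds are therefore uniform, which proves the upper minimax bound. Lemma A.5 with $u=n^{1/(2+2s)}$ proves the lower bound. ■
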